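# Estimation of Finite Population Totals under Arbitrary Sampling Designs: A Godambe–Joshi Bound for Unknown Regression Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Godambe–Joshi bound gives the least variance of a design-unbiased estimator of a finite population total when the regression function is known. In high dimensions this function cannot be learned accurately, and the bound may be far out of reach. A total is a single number, however, so a stratified, balanced or outcome-adaptive design might cancel the part of the function that cannot be learned. This paper establishes a general limit on such cancellation. For every superpopulation model with i.i.d. auxiliary vectors and a finite second moment, the optimal variance lies between two Godambe–Joshi bounds in which the noise variance is replaced by the predictive variance after training. At a fixed sampling fraction, both training sizes are proportional to the population size, and the two sampling budgets can be made arbitrarily close. No constant factor is lost in the variance, and nothing depends on the dimension or the noise level. The method also covers biased estimators. For bounded regression classes with Gaussian errors, metric entropy $o(N)$ is sufficient for efficient estimation, and entropy $O(N)$ is necessary under every design. For one-hidden-layer networks with $d$ Gaussian inputs and sample size $n$, an efficient strategy exists if and only if $d/n\to0$.

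## Keywords

Godambe–Joshi Bound, Adaptive Sampling, Learning Curve, Curse of Dimensionality, Neural Networks

## 1. Introduction

A survey observes a variable $y$ on part of a population $U=\{1,\dots,N\}$, while a register often supplies an auxiliary vector $x_i\in\mathbb R^d$ for every unit. The aim is to estimate

$$T=\sum_{i\in U}y_i \tag{1}$$

from a sample $s$ of size $n$. Write $r=U\setminus s$ and $f=n/N$. The auxiliary vectors may be used both to choose the sample and to construct the estimator. The two choices together are called a strategy.

For independent $y_i$ with variances $\sigma_i^2$, Godambe and Joshi [1] showed that every design-unbiased estimator has anticipated variance at least

$$\sum_{i\in U}\sigma_i^2\,(1/\pi_i-1), \tag{2}$$

where the $\pi_i$ are the inclusion probabilities. Related optimality results cover priors that are exchangeable after a known transformation [2], linear estimators under correlated models [3], random auxiliary variables [4] and bounded outcomes [5]. The bound is attained asymptotically by local polynomials [6] and by cross-fitted consistent learners [7]. For a fixed model, [8] shows that adaptive designs cannot improve on the corresponding asymptotic efficiency bound.

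Attainment rests on learning the regression function, which is the step that fails in high dimensions. Were, Orwa and Otieno [9] therefore proposed to predict the unsampled values by a neural network; networks had earlier been used for calibration in [10]. They proved consistency, suggested the mean squared error $(1-f)\sigma^2/n$ on the scale of the mean, and conjectured that stratification would improve efficiency. Their motivation presumes that a total inherits the curse of dimensionality from regression. This is not evident, because a balanced sample [11] can remove the contribution of a regression function without estimating it.

Earlier lower bounds address parts of this question. Optimal integration rates are known for smoothness classes [12] [13]. Finite-sample bounds for general classes are given in [14], for independent sampling and up to constant factors. For experiments, [15] shows that no design guarantees uniform efficiency over smooth outcome models beyond $d=o(\log n)$. To the author's knowledge, no earlier bound accounts for an unlearned regression function under a general model and an arbitrary design.

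In this paper such a bound is proved. Let $NG_k(f)$ denote the optimized bound (2), with $\sigma_i^2$ replaced by the predictive variance after $k$ training observations. Theorem 3.4 shows that the least variance $V^*$ of any design-unbiased strategy satisfies

$$N\,G_{M}\big((1+\epsilon)f\big)\le V^*\le N\,G_{\lfloor\epsilon n\rfloor}\big((1-\epsilon)f\big), \tag{3}$$

where $M/N$ is bounded in terms of $\epsilon$ and $f$ alone. Thus anything a design can gain is also gained by a constant-factor increase in training data and an arbitrarily small increase in the sampling budget. Section 3.4 treats minimax model-based estimation, and Section 4 applies the results to networks.

## 2. Estimation of Finite Population Totals Using a Learned Regression Function

Consider the superpopulation model

$$y_i=m_\theta(x_i)+e_i,\qquad E(e_i\mid x_i,\theta)=0,\qquad \operatorname{Var}(e_i\mid x_i,\theta)=\sigma_\theta^2(x_i). \tag{4}$$

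The random parameter $\theta$ represents what is unknown. It may be a coefficient vector, the weights of a network or an entire function.

Let $D_k$ consist of the first $k$ pairs of a further sequence generated with the same $\theta$. For a fresh pair $(x,y)$, put

$$\mu_k(x)=E(y\mid x,D_k),\qquad v_k=v_k(x)=\operatorname{Var}(y\mid x,D_k).$$

For $p>0$, define

$$G_k(p)=\inf_\pi E\{v_k(1/\pi-1)\},\qquad B_k(p)=\inf_\pi E\{v_k(1-\pi)\}, \tag{5}$$

where $\pi=\pi(x,D_k)$ ranges over functions with values in $(0,1]$ and $E\pi\le p$.

The quantity $G_k$ belongs to a simple two-phase strategy. Observe units $1,\dots,k$ and use them as $D_k$. Then sample each remaining unit independently with probability $\pi_i=\pi(x_i,D_k)$, and set

$$\hat T_k=\sum_{i\le k}y_i+\sum_{i>k}\Big\{\mu_k(x_i)+\frac{1\{i\in s\}}{\pi_i}\big(y_i-\mu_k(x_i)\big)\Big\}. \tag{6}$$

This is the difference estimator of [16] with a learned allocation; see also [17]. The strategy is classical, and the contribution here is the converse.

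### Regularity Notes on the Strategy

1) The estimator (6) is exactly design-unbiased. Its anticipated variance is $(N-k)E\{v_k(1/\pi-1)\}$.

2) By the Cauchy–Schwarz inequality, $G_k(p)\ge(E\sqrt{v_k})^2/p-Ev_k$. If $v_k$ equals a constant $v$, then $NG_k(f)=N^2(1-f)v/n$.

3) Both functions in (5) are finite, convex and nonincreasing in $p$. Taking a supporting line at $p$ and minimizing pointwise in $\pi$ gives

$$G_k(p)=\sup_{\lambda>0}\{E\rho_\lambda(v_k)-\lambda^2p\},\qquad B_k(p)=\sup_{\lambda>0}\{E\min(v_k,\lambda^2)-\lambda^2p\}, \tag{7}$$

where $\rho_\lambda(v)=\lambda^2-(\lambda-\sqrt v)_+^2$.

4) By the law of total variance, $v_k$ is a supermartingale in $k$. Both $\rho_\lambda(v)$ and $\min(v,\lambda^2)$ are concave and nondecreasing in $v$. The expectations in (7) are therefore nonincreasing in $k$.

## 3. Theoretical Properties of Sampling Strategies

### 3.1. Assumptions

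The following assumptions are used throughout.

A1) The $x_i$ are i.i.d. with law $P$ and are independent of $\theta$, which takes values in a standard Borel space. Given $\theta$, the pairs $(x_i,y_i)$ are i.i.d. Also, $Ey_1^2<\infty$.

A2) A strategy may use the model, all the auxiliary vectors $x_U$ and an independent random seed $\omega$. For every $A\subseteq U$, the variables $1\{s=A\}$ and $\hat T\,1\{s=A\}$ are functions of $(\omega,x_U,y_A)$.

Assumption A2 says only that unobserved responses are not used. It allows purposive, stratified and balanced designs, as well as sequential designs whose choices and stopping time depend on the responses already seen. A strategy is design-unbiased if $E(\hat T\mid x_U,y_U)=T$ almost surely.

### 3.2. Limits to Cancellation

The errors in the regression function will be represented by vectors $\phi(x)$ in a Hilbert space. The first lemma shrinks these vectors until no direction dominates, and shows that the removed part can be learned from a moderate sample. The scaling is a regularized form of those of Tyler [18] and Forster [19].

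**Lemma 3.1.** *Let $\phi$ map $\mathbb R^d$ into a separable real Hilbert space $\mathcal H$, with $\int\|\phi\|^2dP<\infty$. Let $\nu(x)\ge\tau>0$, and let $0<R\le L$ with $L$ an integer. There is an invertible operator $0\preceq Q\preceq I$ such that $q=\|Q\phi\|^2+\nu$ and $z=Q\phi/\sqrt q$ satisfy*

$$Q^2+R\int z\otimes z\,dP=I. \tag{8}$$

*Moreover, for $x_0,\dots,x_L$ i.i.d. with law $P$, the quantity*

$$\ell=\nu(x_0)+\min_{\beta\in\mathbb R^L}\Big\{\Big\|\phi(x_0)-\sum_{j=1}^L\beta_j\phi(x_j)\Big\|^2+\sum_{j=1}^L\beta_j^2\nu(x_j)\Big\} \tag{9}$$

*satisfies $E\{1-q(x_0)/\ell\}_+\le3\sqrt{R/L}$.*

Proof. Start from $q_0=\|\phi\|^2+\nu$ and iterate

$$\Omega_j=R\int\frac{\phi\otimes\phi}{q_j}\,dP,\qquad q_{j+1}=\nu+\langle\phi,(I+\Omega_j)^{-1}\phi\rangle.$$

The map $q_j\mapsto q_{j+1}$ preserves order, and $q_1\le q_0$. Hence $q_j$ decreases to a limit $q\ge\tau$. By dominated convergence, $\Omega_j$ converges in trace norm to an operator $\Omega$. Then $Q=(I+\Omega)^{-1/2}$ satisfies (8).

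Put $\kappa=R/(L+1)$ and $z_j=z(x_j)$, and define

$$\Sigma=Q^2+\kappa\sum_{j=0}^Lz_j\otimes z_j,\qquad \Psi=\Sigma^{-1}(\Sigma-I)^2\succeq0.$$

Since $E\Sigma=I$ and $\|z_j\|\le1$, the Hilbert–Schmidt norm satisfies $E\|\Sigma-I\|_{HS}^2\le\kappa^2(L+1)$. Also,

$$\kappa\sum_{j=0}^L\langle z_j,\Psi z_j\rangle=\operatorname{tr}\{\Psi(\Sigma-Q^2)\}\le\|\Sigma-I\|_{HS}^2.$$

Exchangeability gives $E\langle z_0,\Psi z_0\rangle\le\kappa$.

Let $h_0=\langle z_0,\Sigma^{-1}z_0\rangle$ and $\Delta=(h_0-\|z_0\|^2)_+$. For $u>0$ and $0<\kappa\le1$,

$$\frac1u\le1+\sqrt\kappa+\frac{(u-1)^2}{\sqrt\kappa\,u}.$$

Applying this inequality to the spectrum of $\Sigma$ yields $E\Delta\le2\sqrt\kappa$.

In (9), replace $\nu(x_j)$ for $j\ge1$ by the larger number $q(x_j)/\kappa$. The ridge regression formula and the Sherman–Morrison identity give

$$\frac{\ell}{q(x_0)}\le1-\|z_0\|^2+\big\langle z_0,(\Sigma-\kappa z_0\otimes z_0)^{-1}z_0\big\rangle=1-\|z_0\|^2+\frac{h_0}{1-\kappa h_0}\le\frac{1+\Delta}{1-\kappa h_0}.$$

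Since $h_0\le1+\Delta$, it follows that $q(x_0)/\ell\ge1-\Delta-\kappa$. Taking expectations completes the proof. ∎

The next lemma shows that cancellation among independent vectors is exponentially unlikely. It uses characteristic functions of Gaussian projections, in the spirit of [20], and the following Gaussian Hölder inequality [21]. If $(\Gamma_1,\dots,\Gamma_K)$ is a centered Gaussian vector with unit variances and covariance matrix at most $pI$, then for nonnegative functions $u_j$,

$$E\prod_ju_j(\Gamma_j)\le\prod_j\{Eu_j(\Gamma_j)^p\}^{1/p}. \tag{10}$$

**Lemma 3.2.** *In the setting of Lemma 3.1, let $w\ge0$ and $0\le a\le1$ be functions on $\mathbb R^d$, and let $\zeta\in\mathcal H$. For $i\le N'\le N$, let $c_i$ be constants with $|c_i|\ge1$, and let $x_i$ be i.i.d. with law $P$. Put*

$$V=\Big\|\sum_ic_iw(x_i)\phi(x_i)-\zeta\Big\|^2+\sum_ic_i^2w(x_i)^2\nu(x_i),\qquad\delta=\int(a-w^2q)_+\,dP.$$

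*Then, for every $t>0$,*

$$E\exp\Big[t\Big\{\sum_ia(x_i)-V\Big\}\Big]\le\exp\Big\{Ne^t\big(\delta+3\sqrt{N/R}\big)\Big\}. \tag{11}$$

Proof. Let $W$ be an isonormal Gaussian process on $\mathcal H$, and let $\gamma$ be an independent standard normal variable. For each $x$, the variable

$$\Gamma_x=W(z(x))+\sqrt{1-\|z(x)\|^2}\;\gamma$$

is standard normal. Applying $Q$ inside the norm can only decrease $V$. Next use $e^{-t\|u\|^2}=Ee^{\mathrm i\sqrt{2t}\,W(u)}$ and $q(1-\|z\|^2)=\nu$, and integrate over the $x_i$ first. The shift $\zeta$ contributes a factor of modulus one. The left side of (11) is therefore at most $E\prod_i|F_i|$, where

$$F_i=\int e^{ta(x)}E_\gamma\exp\big\{\mathrm i\,c_iw(x)\sqrt{2tq(x)}\,\Gamma_x\big\}\,dP(x).$$

The mean of $F_i$ satisfies

$$0\le EF_i=\int e^{t(a-c_i^2w^2q)}dP\le1+e^t\delta. \tag{12}$$

To control the fluctuations, let $X=\int E_\gamma u(x,\Gamma_x)\,dP(x)$ for a real function $u$ with $|u|\le1$. Draw i.i.d. points $x_1',\dots,x_K'$ from $P$. Form $\Gamma_j=\Gamma_{x_j'}$ using the same $W$ and independent copies of $\gamma$. Given the points, the covariance matrix of the $\Gamma_j$ has norm at most

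$$p_K=1+\Big\|\sum_jz(x_j')\otimes z(x_j')\Big\|.$$

Inequality (10) and Hoeffding's lemma give, conditionally on the points and for every real $b$,

$$E\exp\Big[\frac bK\sum_j\{u(x_j',\Gamma_j)-Eu(x_j',\Gamma_j)\}\Big]\le\exp\Big(\frac{b^2p_K}{2K}\Big).$$

By the law of large numbers, the exponent on the left tends to $b(X-EX)$. By the same law and (8), $p_K/K$ tends to a limit of at most $1/R$. Bounded convergence gives

$$Ee^{b(X-EX)}\le e^{b^2/(2R)}.$$

Now use $|v|^N\le\{N/(eb)\}^Ne^{b|v|}$ with $b=\sqrt{NR}$. This shows that the $L_N$ norm of $X-EX$ is at most $2e^{-1/2}\sqrt{N/R}$. Applying the bound to the real and imaginary parts of $e^{-t}F_i$, and using (12), gives

$$\|F_i\|_{L_N}\le1+e^t\delta+3e^t\sqrt{N/R}.$$

Hölder's inequality proves (11). ∎

The bound can now be made to hold for a sample chosen from the data. The union bound below follows the first-moment method for random partitioning [22]. Choosing a training size at which further data have little effect is the conditioning device used in [23].

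**Proposition 3.3.** *Assume A1. Let $c$ be a random vector in $\mathbb R^N$ with finitely many values and Shannon entropy at most $hN$. Suppose that each coordinate is zero or has modulus at least one. For a value $b$, write $A(b)=\{i:b_i=0\}$, and suppose that $1\{c=b\}$ is a function of $(\omega,x_U,y_{A(b)})$. For $0<\eta\le1$, put*

$$\Lambda=\lceil14\,\eta^{-1}e^{1+2h/\eta}\rceil.$$

*There is an integer $k\le2\Lambda^{10}N$ with the following property. Let $w(x)=w(x,D_k)$ take values in $[1,1/\eta]$, and let $\xi=\xi(\theta,D_k)$ be square integrable. Let $S$ agree, on each event $\{c=b\}$, with a function of $(\omega,x_U,y_{A(b)},D_k)$. Then, with $a=\min(w^2v_k,1)$,*

$$E\Big\{\sum_{i\in U}c_iw(x_i)y_i-\xi-S\Big\}^2\ge E\sum_{i\notin A(c)}a(x_i)-\eta N. \tag{13}$$

Proof. Set $R=\Lambda^2N$, $L=\Lambda^4N$ and $t=1+2h/\eta$.

*Step 1: choice of $k$.* The sequence $Y_j=1-\min(v_{j(N+L)},1)$ is a submartingale with values in $[0,1]$. Hence

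$$E(Y_{j+1}-Y_j)^2\le EY_{j+1}^2-EY_j^2.$$

The right sides sum to at most one. Some $j<\Lambda^6$ therefore gives an integer $k=j(N+L)\le2\Lambda^{10}N$ with

$$E\big|\min(v_k,1)-\min(v_{k+N+L},1)\big|\le\Lambda^{-3}. \tag{14}$$

*Step 2: reduction to a conditional variance.* Fix a value $b$ and write $A=A(b)$. Let $\Pi_A$ be the law of $\theta$ given $(D_k,x_A,y_A)$. For $\tau>0$, define in $\mathcal H=L_2(\Pi_A)$

$$\phi_A(x)=m_\theta(x)-\int m_\theta(x)\,d\Pi_A,\qquad\zeta_A=\xi-\int\xi\,d\Pi_A,$$

and put $\nu_A(x)=\tau+\int\sigma^2_\theta(x)\,d\Pi_A$.

Let $q_A,\ell_A,\delta_A$ and $V_b$ be the resulting quantities in Lemmas 3.1 and 3.2, with coefficients $(b_i)_{i\notin A}$. They are measurable in the data, since the iteration defining $q_A$ involves only $\nu_A$ and the posterior covariance kernel.

Given $\mathcal G_A=(\omega,x_U,y_A,D_k)$, the law of $\theta$ is still $\Pi_A$. The conditional variance of $\sum_ib_iw(x_i)y_i-\xi$ is thus

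$$V_b-\tau\sum_ib_i^2w(x_i)^2.$$

Both $1\{c=b\}$ and $S\,1\{c=b\}$ are determined by $\mathcal G_A$. Summing over $b$ shows that the left side of (13) is at least

$$EV_c-\tau\eta^{-2}E\|c\|^2. \tag{15}$$

*Step 3: selection of the sample.* For a fixed $b$, the vectors $(x_i)_{i\notin A}$ are i.i.d. with law $P$ given $(D_k,x_A,y_A)$. Lemma 3.2 gives $Ee^{J_b}\le1$, where

$$J_b=t\Big\{\sum_{i\notin A}a(x_i)-V_b\Big\}-Ne^t(\delta_A+3/\Lambda).$$

With $p(b)=\Pr(c=b)$, it follows that

$$E\{p(c)e^{J_c}\}\le\sum_bp(b)Ee^{J_b}\le1.$$

By Jensen's inequality, $EJ_c\le-E\log p(c)\le hN$. Equivalently,

$$EV_c\ge E\sum_{i\notin A(c)}a(x_i)-\frac Nt\Big\{h+e^t\big(E\delta_{A(c)}+3/\Lambda\big)\Big\}. \tag{16}$$

*Step 4: the bound on $\delta_{A(c)}$.* Generate a test pair $(x_0,y_0)$ and $L$ further pairs with the same $\theta$, and evaluate $\ell_A$ at their auxiliary vectors. Let $v'$ be the variance of $y_0$ given $x_0$, $D_k$, the whole population and these $L$ pairs.

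For fixed $A$, condition on $\mathcal G_A$ and the new auxiliary vectors. By (9), $\ell_A$ is at least the mean squared error of the best affine predictor of $y_0$ from the $L$ new responses. It is therefore at least the conditional mean of $v'$. Jensen's inequality on each event $\{c=b\}$ gives

$$E(a-w^2\ell_{A(c)})_+\le E(a-w^2v')_+\le\eta^{-2}E\big|\min(v_k,1)-\min(v',1)\big|\le1/\Lambda.$$

Here all functions are evaluated at $x_0$. The second inequality uses $1\le w\le1/\eta$. The third uses (14), since $(v_k,v')$ has the law of $(v_k,v_{k+N+L})$.

Because $0\le a\le1$,

$$(a-w^2q)_+\le(a-w^2\ell)_++(1-q/\ell)_+.$$

The new auxiliary vectors are independent of $c$ and of all the earlier data. Lemma 3.1 therefore gives $E\delta_{A(c)}\le4/\Lambda$.

The error term in (16) is at most $N(h+7e^t/\Lambda)/t\le\eta N$. Letting $\tau\downarrow0$ in (15) proves (13). ∎

### 3.3. Optimal Variance

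Let $V^*$ be the infimum of $E(\hat T-T)^2$ over design-unbiased strategies with $E|s|\le n$, where $0<n<N$.

**Theorem 3.4.** *Assume A1 and A2. Let $0<\epsilon<1$ and $M=\lceil(e/f)^{91/\epsilon}N\rceil$. Then*

$$N\,G_M\big((1+\epsilon)f\big)\le V^*\le N\,G_{\lfloor\epsilon n\rfloor}\big((1-\epsilon)f\big). \tag{17}$$

*Every strategy with $E|s|\le n$, whether unbiased or not, satisfies*

$$E(\hat T-T)^2\ge N\,B_M\big((1+\epsilon)f\big)\ge\epsilon f\,N\,G_M\big((1+2\epsilon)f\big). \tag{18}$$

Proof. For the upper bound, use (6) with $k=\lfloor\epsilon n\rfloor$ and $E\pi\le(1-\epsilon)f$. The expected sample size is at most $n$, and Note 1 gives the variance.

For the lower bounds, take a strategy with finite mean squared error and put $c_i=1\{i\in r\}$. A Bernoulli variable with mean $p$ has entropy at most $p\log(e/p)$, which is concave and increasing on $[0,1]$. Hence the entropy of $c$ is at most $Nf\log(e/f)$. Apply Proposition 3.3 with $h=f\log(e/f)$ and $\eta=\epsilon f/2$. Then

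$$\Lambda\le\frac{80}{\epsilon f}(e/f)^{4/\epsilon}\le(e/f)^{9/\epsilon},$$

so the resulting $k$ is at most $M$.

Suppose first that the strategy is design-unbiased. Choose

$$w=\max\{1,\min(v_k^{-1/2},\eta^{-1})\},$$

and define

$$Z=\sum_{i\in U}\{w(x_i)-1\}\{y_i-\mu_k(x_i)\}-\xi,$$

where $\xi$ is the mean of the sum given $(\theta,D_k)$. The summands are conditionally i.i.d., so

$$EZ^2\le N\,E\{(w-1)^2v_k\}.$$

The variable $Z$ does not involve the seed. Design-unbiasedness therefore gives $E\{(T-\hat T)Z\}=0$, and hence

$$E(T-\hat T)^2=E(T+Z-\hat T)^2-EZ^2.$$

Now $T+Z-\hat T=\sum_{i\in r}w(x_i)y_i-\xi-S$, where $S$ depends only on the survey data and $D_k$. Using (13), $a\le1$ and $E|s|\le n$ gives

$$E(T-\hat T)^2\ge N\,E\{a-(w-1)^2v_k\}-n-\eta N.$$

When $v_k\ge\eta^2$, the expression in braces equals $\rho_1(v_k)$. Otherwise it equals $2v_k/\eta-v_k$, which is at least $\rho_1(v_k)-\eta/2$. By Note 4,

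$$E(T-\hat T)^2\ge N\{E\rho_1(v_M)-(1+\epsilon)f\}.$$

The number $M$ does not depend on the model. The same argument applied to $y/\lambda$ therefore gives

$$E(T-\hat T)^2\ge N\{E\rho_\lambda(v_M)-\lambda^2(1+\epsilon)f\}\quad\text{for every }\lambda>0.$$

Formula (7) proves the lower bound in (17).

For an arbitrary strategy, use (13) with $w=1$ and $\xi=0$, and rescale in the same way. This gives

$$E(T-\hat T)^2\ge N\{E\min(v_M,\lambda^2)-\lambda^2(1+\epsilon)f\},$$

which proves the first inequality in (18). The second follows by replacing $\pi$ in (5) by $\max(\pi,\epsilon f)$. ∎

Under the curse of dimensionality, multiplying the training size by a constant may barely change the predictive variance. In that case (17) determines the optimal variance exactly.

**Corollary 3.5.** *Consider a sequence of models satisfying A1, with $f\to f_0\in(0,1)$. Suppose there are numbers $\alpha_N>0$ and a random variable $v$ such that, for every $u>0$, the variables $v_{\lfloor uN\rfloor}/\alpha_N$ have bounded means and converge in distribution to $v$. Then*

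$$\frac{V^*}{N\alpha_N}\longrightarrow\inf\{E\,v(1/\pi-1):\ 0<\pi\le1,\ E\pi\le f_0\}.$$

*The limit is attained by strategies of the form (6).*

Proof. Since $\rho_\lambda(v)\le2\lambda\sqrt v$, the bounded means restrict the supremum in (7), after rescaling, to a bounded range of $\lambda$. On that range the functions $\rho_\lambda$ are uniformly bounded and equicontinuous. By Note 4, both sides of (17), divided by $N\alpha_N$, converge to the displayed expression with $f_0$ replaced by $(1\pm\epsilon)f_0$. That expression is convex in $f_0$, and hence continuous. Let $\epsilon\downarrow0$. ∎

It is tempting to expect that $M=N$ suffices in (17), since no design sees more than a census. This is false: $M/N$ must grow at least like $1/\epsilon$.

To see this, fix $\epsilon\le0.1$ and put $\alpha=10\epsilon$. Let $N=4K$, $n=N/2$ and $d=\lfloor N/\alpha^2\rfloor$. Take $y=\theta^{\mathrm T}x$ with $\theta\sim N(0,I_d)$ and $x\sim N(0,I_d/d)$. Pair the units, and let $\Delta_1,\dots,\Delta_{2K}$ be the differences of $x$ within pairs. Give the first $K$ differences a plus sign and call their sum $S_1$. Sign each remaining difference so that its inner product with $S_1$ is nonpositive.

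The signs define a half-sample. Select it or its complement with equal probability, and use the unbiased estimator $2\sum_sy_i$. With $\mu=2/\sqrt{\pi d}$, its anticipated variance is at most

$$N-2K\mu E\|S_1\|+K^2\mu^2=N\Big\{1-\frac{\alpha}{\sqrt{2\pi}}+\frac{\alpha^2}{4\pi}+o(1)\Big\}\le N(1-3.1\epsilon)$$

for large $N$. On the other hand, $v_k$ has the law of $\chi^2_{d-k}/d$. For $k=\lfloor N/(100\epsilon)\rfloor$, Note 2 gives

$$\liminf G_k\big((1+\epsilon)/2\big)\ge\frac{(1-\epsilon)^2}{1+\epsilon}\ge1-3\epsilon.$$

The lower bound in (17) therefore fails at this training size.

### 3.4. Minimax Mean Squared Error

The prior and the requirement of unbiasedness are now both dropped. Consider the model

$$y_i=\beta+g(x_i)+e_i,\qquad\beta\in\mathbb R,\quad g\in\mathcal F_N. \tag{19}$$

The errors are i.i.d. $N(0,\sigma^2)$, independent of the $x_i$, with $\sigma>0$ fixed. The class $\mathcal F_N$ is any nonempty class of functions bounded by one. The dimension and the law $P$ may vary with $N$. Strategies satisfy A2 and observe exactly $n$ units, where $f\to f_0\in(0,1)$. Put

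$$\mathcal R_N=\inf_{\text{strategies}}\ \sup_{\beta,g}E(\hat T-T)^2,\qquad\mathcal R_N^0=N^2(1-f)\frac{\sigma^2}{n}.$$

The benchmark $\mathcal R_N^0$ is the mean squared error suggested in [9], placed on the scale of the total. A sequence of strategies is called efficient if its maximal risk is $(1+o(1))\mathcal R_N^0$.

**Lemma 3.6.** *Always $\mathcal R_N\ge\mathcal R_N^0$. For every $\delta\in(0,1]$ there are $C,c_0>0$, depending only on $\delta,\sigma,f_0$, such that the following holds for large $N$. Suppose a finitely supported prior on $\mathcal F_N$ satisfies $Eg(x)^4\le\lambda^4$ for some $\lambda>0$, and gives mass at most $e^{-CN}$ to every closed $L_2(P)$ ball of radius $\delta\lambda$. Then*

$$\mathcal R_N\ge\mathcal R_N^0+c_0\lambda^2N.$$

Proof. Give $g$ any finitely supported prior, and let $\beta\sim N(0,\sigma_\beta^2)$ independently, with $\sigma_\beta\ge1$. Put $\gamma=(N-n)/(n+\sigma^2/\sigma_\beta^2)$. By A2, the posterior of $\beta$ given $g$ and the survey data is the usual normal posterior. Consequently,

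$$E(\hat T-T)^2=(N-n)(1+\gamma)\sigma^2+\mathcal E,\qquad\mathcal E=E\Big\{\sum_{i\in U}b_ig(x_i)-S\Big\}^2, \tag{20}$$

where $b_i=1$ on $r$, $b_i=-\gamma$ on $s$, and $S=\hat T-(1+\gamma)\sum_sy_i$.

The first term tends to $\mathcal R_N^0$ as $\sigma_\beta\to\infty$, which proves the first assertion. It remains to bound $\mathcal E$ for the stated prior, uniformly in $\sigma_\beta$. For large $N$ there is a constant $b_0=b_0(f_0)\in(0,1)$ with $b_0\le|b_i|\le1/b_0$.

The idea is to isolate units whose responses carry no information about $g$. Since $|g|\le1$, the conditional density of $y_i-\beta$ is at least $\alpha$ times the uniform density on $[-1,1]$, for some $\alpha=\alpha(\sigma)\in(0,1)$. The responses can therefore be generated as follows. Place each unit in a set $U_0$ independently with probability $\alpha$. Draw $y_i-\beta$ from the uniform density if $i\in U_0$, and from the normalized remainder of its density otherwise.

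Introduce $\tilde y_i=g(x_i)+\lambda\tau e_i'$, where the $e_i'$ are new independent standard normal variables and $0<\tau\le1$. Then

$$E\Big(\sum_ib_i\tilde y_i-S\Big)^2\le\mathcal E+\lambda^2\tau^2N/b_0^2. \tag{21}$$

Condition on $\mathcal Z=\big(\beta,U_0,(x_i,y_i,\tilde y_i)_{i\notin U_0}\big)$. The pairs $(x_i,\tilde y_i)_{i\in U_0}$ then satisfy A1 with $\theta=g$, and $(\omega,y_{U_0})$ is an independent seed. Both $b$ and $S-\sum_{i\notin U_0}b_i\tilde y_i$ are functions of this seed and $x_{U_0}$.

Put $K^2=10/\delta^2$ and $\eta=\delta^2/(8K^2)$. Apply Proposition 3.3 to the population $U_0$ with responses $\tilde y_i/(K\lambda)$, taking $c_i=b_i/b_0$, $h=\log2$, $w=1$ and $\xi=0$. Together with Note 4, it gives

$$E\Big(\sum_ib_i\tilde y_i-S\Big)^2\ge b_0^2\,E\Big[|U_0|\big\{\min(v,K^2\lambda^2)-\delta^2\lambda^2/8\big\}\Big]. \tag{22}$$

Here $v$ is the predictive variance of $\tilde y$ at a fresh $x$, given $\mathcal Z$ and $2\Lambda^{10}N$ further pairs $(x,\tilde y)$.

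Fix $U_0$. The mutual information between $g$ and these data is at most $C_1N$, with $C_1=C_1(\delta,\tau,\sigma)$. Indeed, information is subadditive over conditionally independent observations. Each $\tilde y$ contributes at most $\frac12\log(1+\tau^{-2})$. Each $y_i-\beta$ contributes at most a constant, because its possible densities have a common integrable envelope.

Fano's inequality in its small-ball form [24] bounds the success probability of any estimator $\hat g$ by

$$\Pr\big(\|\hat g-g\|_{L_2(P)}\le\delta\lambda\mid U_0\big)\le\frac{C_1N+\log2}{CN}.$$

Take $C=2(C_1+1)$. Applying this bound to the posterior mean gives $E(v\mid U_0)\ge\delta^2\lambda^2/2$. Also, $E(v^2\mid U_0)\le E\tilde y^4\le10\lambda^4$. Since $\min(v,u)\ge v-v^2/(4u)$ for $u>0$,

$$E\{\min(v,K^2\lambda^2)\mid U_0\}\ge\delta^2\lambda^2/4.$$

The right side of (22) is thus at least $b_0^2\alpha\delta^2\lambda^2N/8$. With $\tau^2=b_0^4\alpha\delta^2/16$, inequality (21) gives $\mathcal E\ge b_0^2\alpha\delta^2\lambda^2N/16$. ∎

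Let $\mathcal K_N(\delta)$ be the logarithm of the largest size of a subset of $\mathcal F_N$ whose pairwise $L_2(P)$ distances exceed $\delta$.

**Theorem 3.7.** *Consider model (19).*

a) *If $\mathcal K_N(\delta)=o(N)$ for every $\delta>0$, there is an efficient strategy that uses simple random sampling and an estimator*

$$\hat T=\sum_{i\in s}y_i+\sum_{i\in r}\{\hat\beta+\hat g(x_i)\},\qquad\hat g\in\mathcal F_N. \tag{23}$$

b) *If any efficient strategy exists, then $\mathcal K_N(\delta)=O(N)$ for every $\delta>0$.*

Proof. For b), suppose that $\mathcal K_N(\delta)/N\to\infty$ along a subsequence, where $\delta\le1$ without loss of generality. Apply Lemma 3.6 with $\lambda=1$ and radius $\delta/2$ to the uniform prior on a sufficiently large finite separated set. The excess risk is at least a constant times $N$, whereas $\mathcal R_N^0=O(N)$. This rules out efficiency.

For a), fix $\epsilon,\delta\in(0,1)$. Draw a simple random sample in random order, and label its first $k=\lfloor\epsilon n\rfloor$ units $1,\dots,k$. Let $\hat g$ minimize

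$$\sum_{j\le k/2}\{y_{2j}-y_{2j-1}-g'(x_{2j})+g'(x_{2j-1})\}^2$$

over $g'$ in a maximal $\delta$-separated subset of $\mathcal F_N$. After subtracting the squared noise differences, the summands are uniformly sub-Gaussian with mean $2\operatorname{Var}_P(g-g')$. The maximal inequality for finitely many sub-Gaussian averages gives, uniformly in $\beta$ and $g$,

$$E\operatorname{Var}_P(g-\hat g)\le\delta^2+O\Big(\sqrt{\{1+\mathcal K_N(\delta)\}/k}\Big)=\delta^2+o(1).$$

Let $\hat\beta$ be the mean of $y_i-\hat g(x_i)$ over the other $n-k$ sampled units. The mean squared error of (23) is then

$$\frac{(N-k)(N-n)}{n-k}\{\sigma^2+E\operatorname{Var}_P(g-\hat g)\}.$$

Letting $\epsilon$ and $\delta$ tend to zero sufficiently slowly proves efficiency. ∎

## 4. Results for Neural Networks

The theory is now applied to the architecture of [9], with a fixed bound on the output weights. Let $\psi(t)=1/(1+e^{-t})$, and let $\mathcal F_N$ consist of all networks

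$$g(x)=\sum_{l=1}^H\beta_l\,\psi(u_{0l}+u_l^{\mathrm T}x),\qquad\sum_l|\beta_l|\le1, \tag{24}$$

with arbitrary width and arbitrary inner weights. Take $P=N(0,I_d)$.

For comparison, call a strategy linear if $\hat T=\sum_sW_iy_i$, where the sample and the weights depend only on $(\omega,x_U)$. This includes calibration, kernel and local polynomial estimators whose tuning does not use the responses.

**Theorem 4.1.** *Consider model (19) with the class (24).*

a) *An efficient strategy exists if and only if $d/n\to0$. When it exists, simple random sampling with a network estimator (23) is efficient.*

b) *If $d\ge n^\kappa$ for some fixed $\kappa>0$, no linear strategy is efficient.*

Proof. By Maurey's sampling argument [25], each network lies within $\delta$ in $L_2(P)$ of an average of $\lceil\delta^{-2}\rceil$ terms, each a signed neuron or zero. The neurons have pseudo-dimension at most $d+1$, so their $L_2(P)$ covering numbers at scale $\delta$ are at most $(C/\delta)^{Cd}$ [26]. Hence $\mathcal K_N(\delta)\le C_\delta d$. Theorem 3.7 proves sufficiency in a).

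For necessity, suppose that $d\ge\varrho N$ along a subsequence, for some $\varrho>0$. Put

$$\chi(t)=\psi(t)-\tfrac12=\tfrac12\{\psi(t)-\psi(-t)\},$$

and let $\chi_j$ be its coefficients in the orthonormal Hermite basis. For standard normal $Z$,

$$\sqrt6\,\chi_3=\operatorname{Cov}\{\psi'(Z),Z^2\}<0,$$

because $\psi'(Z)$ is a strictly decreasing function of $Z^2$.

Fix $H$ and put $\epsilon_H=(4H)^{-1/3}$. Independent uniform unit vectors satisfy $\Pr(|u^{\mathrm T}u'|>\epsilon_H)\le2e^{-d\epsilon_H^2/2}$. For large $d$, a union bound therefore provides $H$ disjoint groups, each containing $J\ge e^{d\epsilon_H^2/5}$ unit vectors, with all pairwise inner products at most $\epsilon_H$ in modulus.

Choose $u_l$ uniformly from group $l$ and choose uniform signs $\varsigma_l$, all independently. Set

$$g(x)=\frac1H\sum_{l=1}^H\varsigma_l\,\chi(u_l^{\mathrm T}x).$$

This defines a prior on (24). Averaging over the signs gives $Eg(x)^4\le\lambda^4$ with $\lambda=H^{-1/2}$.

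Suppose that $g$ and $g'$ use different directions in at least $H/2$ groups. Their difference involves at most $2H$ directions, and its coefficient vector has squared norm at least $1/H$. The Gram matrix of the corresponding cubic Hermite polynomials has entries $(u^{\mathrm T}u')^3$. By diagonal dominance, it is at least $(1-2H\epsilon_H^3)I=I/2$. Thus

$$\|g-g'\|_{L_2(P)}^2\ge\chi_3^2/(2H).$$

Put $\delta=|\chi_3|/3$, which does not depend on $H$. Two support points in a ball of radius $\delta\lambda$ must share their directions in more than $H/2$ groups. For large $N$, every such ball therefore has prior mass at most

$$2^HJ^{-H/2}\le\exp(-H^{1/3}\varrho N/30).$$

Choose $H$ so that $H^{1/3}\varrho/30$ exceeds the constant $C$ in Lemma 3.6. Then $\mathcal R_N\ge\mathcal R_N^0+c_0N/H$ along the subsequence. This proves a).

Part b) follows from the standard near-orthogonality of high-degree components [27]. For a linear strategy, $T-\hat T=\sum_ib_iy_i$ with $b_i=1$ on $r$. Bounded risk in $\beta$ forces $\sum_ib_i=0$ almost surely, and then $\sigma^2\sum_ib_i^2\ge\mathcal R_N^0$. The excess risk at $g$ is therefore at least $E\{\sum_ib_ig(x_i)\}^2$.

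Since $\chi$ is not a polynomial, there is a $j>3/\kappa$ with $\chi_j\ne0$. Take $g(x)=\chi(u^{\mathrm T}x)$ with $u\sim N(0,I_d/d)$. Hermite expansion in $u$ gives

$$E_u\Big\{\sum_ib_ig(x_i)\Big\}^2\ge\sum_{i,l}b_ib_l\,\chi_{j,i}\chi_{j,l}\,(\bar x_i^{\mathrm T}\bar x_l)^j,$$

where $\bar x_i=x_i/\|x_i\|$ and $\chi_{j,i}$ is the $j$th coefficient of $t\mapsto\chi(t\|x_i\|/\sqrt d)$.

With probability tending to one, $\chi_{j,i}^2\ge\chi_j^2/2$ for all $i$, and $|\bar x_i^{\mathrm T}\bar x_l|\le d^{-1/3}$ for all $i\ne l$. Since $Nd^{-j/3}\to0$, the right side is then at least $\chi_j^2(N-n)/4$. The strategy is not efficient. ∎

## 5. Conclusion and Recommendations

The Godambe–Joshi bound has been extended to superpopulation models with an unknown regression function. Up to the changes in training size and sampling budget in (17), the optimal variance over all designs and all design-unbiased estimators is determined by the learning curve. Where that curve is flat, the two-phase strategy (6) is asymptotically optimal with the exact constant, and further stratification, balancing or adaptation gives no first-order gain. Bias can improve on the lower bound only by the factor in (18).

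For the network model of Section 4, the mean squared error suggested in [9] is attainable exactly when $d=o(n)$. Linear strategies already fail when $d$ is any positive power of $n$. No choice of design moves the network threshold.

Three matters remain open:

1) The least admissible ratio $M/N$ lies between order $1/\epsilon$ and $(e/f)^{O(1/\epsilon)}$. The constant proved here is far too large for numerical use.

2) When $f\to0$, the bounds in (17) remain valid, but the two training sizes are no longer of the same order.

3) The efficient network is fitted by a finite search, and no claim is made that backpropagation finds it.

## References

[1] Godambe, V.P. and Joshi, V.M. (1965) Admissibility and Bayes Estimation in Sampling Finite Populations. I. *Annals of Mathematical Statistics*, **36**, 1707-1722.

[2] Godambe, V.P. and Thompson, M.E. (1973) Estimation in Sampling Theory with Exchangeable Prior Distributions. *Annals of Statistics*, **1**, 1212-1221.

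[3] Mukerjee, R. and Sengupta, S. (1989) Optimal Estimation of Finite Population Total under a General Correlated Model. *Biometrika*, **76**, 789-794.

[4] Steel, D.G. and Clark, R.G. (2011) Conditional and Unconditional Models in Model-Assisted Estimation of Finite Population Totals. *Pakistan Journal of Statistics*, **27**, 529-541.

[5] Aronow, P.M. and Lopatto, P. (2026) Minimax Unbiased Estimation for Finite Populations with Bounded Outcomes. arXiv:2605.20572.

[6] Breidt, F.J. and Opsomer, J.D. (2000) Local Polynomial Regression Estimators in Survey Sampling. *Annals of Statistics*, **28**, 1026-1053.

[7] An, Z., Dagdoug, M., Haziza, D. and Tillé, Y. (2026) Agnostic Model-Assisted Estimation with Machine Learning for Survey Data. arXiv:2609.10904.

[8] Armstrong, T.B. (2022) Asymptotic Efficiency Bounds for a Class of Experimental Designs. arXiv:2205.02726.

[9] Were, F.A., Orwa, G.O. and Otieno, R.O. (2022) Estimation of Finite Population Totals in High Dimensional Spaces. *Open Journal of Statistics*, **12**, 581-596.

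[10] Montanari, G.E. and Ranalli, M.G. (2005) Nonparametric Model Calibration Estimation in Survey Sampling. *Journal of the American Statistical Association*, **100**, 1429-1442.

[11] Deville, J.-C. and Tillé, Y. (2004) Efficient Balanced Sampling: The Cube Method. *Biometrika*, **91**, 893-912.

[12] Bakhvalov, N.S. (2015) On the Approximate Calculation of Multiple Integrals. *Journal of Complexity*, **31**, 502-516. Russian original, 1959.

[13] Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023) When Can Regression-Adjusted Control Variates Help? Rare Events, Sobolev Embedding and Minimax Optimality. arXiv:2305.16527.

[14] Mou, W., Wainwright, M.J. and Bartlett, P.L. (2022) Off-Policy Estimation of Linear Functionals: Non-Asymptotic Theory for Semi-Parametric Efficiency. arXiv:2209.13075.

[15] Cytrynbaum, M. (2026) The Limits of Experimental Design: Covariate Balance Beyond Low Dimension. arXiv:2608.18057.

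[16] Cassel, C.M., Särndal, C.E. and Wretman, J.H. (1976) Some Results on Generalized Difference Estimation and Generalized Regression Estimation for Finite Populations. *Biometrika*, **63**, 615-620.

[17] Zrnic, T. and Candès, E.J. (2024) Active Statistical Inference. *Proceedings of the 41st International Conference on Machine Learning*.

[18] Tyler, D.E. (1987) A Distribution-Free M-Estimator of Multivariate Scatter. *Annals of Statistics*, **15**, 234-251.

[19] Forster, J. (2002) A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity. *Journal of Computer and System Sciences*, **65**, 612-625.

[20] Diaconis, P. and Freedman, D. (1984) Asymptotics of Graphical Projection Pursuit. *Annals of Statistics*, **12**, 793-815.

[21] Chen, W.-K., Dafnis, N. and Paouris, G. (2015) Improved Hölder and Reverse Hölder Inequalities for Gaussian Random Vectors. *Advances in Mathematics*, **280**, 643-689.

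[22] Karmarkar, N., Karp, R.M., Lueker, G.S. and Odlyzko, A.M. (1986) Probabilistic Analysis of Optimum Partitioning. *Journal of Applied Probability*, **23**, 626-645.

[23] Raghavendra, P. and Tan, N. (2012) Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies. *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 373-387.

[24] Duchi, J.C. and Wainwright, M.J. (2013) Distance-Based and Continuum Fano Inequalities with Applications to Statistical Estimation. arXiv:1311.2669.

[25] Barron, A.R. (1993) Universal Approximation Bounds for Superpositions of a Sigmoidal Function. *IEEE Transactions on Information Theory*, **39**, 930-945.

[26] Haussler, D. (1992) Decision Theoretic Generalizations of the PAC Model for Neural Net and Other Learning Applications. *Information and Computation*, **100**, 78-150.

[27] Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021) Linearized Two-Layers Neural Networks in High Dimension. *Annals of Statistics*, **49**, 1029-1054.
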